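# The Optimal Energy-Delay Tradeoff in a Feedback-Free Load-Balanced Router with Known Poisson Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Load-Balanced Router can save energy by switching off middle-stage nodes, at the price of running the remaining links at a load $1-\varepsilon$ close to one. Under random routing the mean delay then grows as $1/\varepsilon$. We ask how much of this price is unavoidable when the inputs cannot communicate and receive no feedback.

We consider independent Poisson flows whose rates are known to all inputs, which also share a clock and a random seed. Suppose that the number of active nodes is a constant fraction of the number of inputs, with at least one node's worth of spare capacity. We give a routing algorithm under which every flow has mean delay $O(\log^{3/2}(1/\varepsilon))$ link transmission times, not counting resequencing. For uniform traffic we prove a matching lower bound on every algorithm without communication. The excess energy needed for mean delay $D$ therefore falls as $\exp(-\Theta(D^{2/3}))$ rather than $1/D$, until a single spare node is left.

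## I. Introduction

A *Load-Balanced Router* [2], [3], [4] sends each packet across two fixed meshes, first to a middle-stage node and then to its output. It needs no central scheduler, since each input chooses middle nodes on its own.

Andrews and Zhang [1] studied this architecture as a way to make energy follow load. They switch off part of the middle stage when traffic is light, route at random among the remaining nodes, and bound the resulting delay. Their bounds diverge as the active capacity approaches the load. For random routing this is unavoidable. With Poisson traffic at load $1-\varepsilon$, the first hop alone is an M/D/1 queue with mean wait $(1-\varepsilon)/(2\varepsilon)$.

This leaves open the best tradeoff that the architecture permits. We determine it for known Poisson rates, and find that it is exponentially better.

### A. Earlier Routing Algorithms

In a router with $n$ nodes per stage, spreading each flow in round-robin order keeps the delay within $O(n)$ link transmission times of an output-queued switch [3], [4]. For paced permutation traffic, McClure et al. [5] obtain bounded queues in an approximate model of per-destination round robin. The Concurrent Matching Switch [6] coordinates the inputs through messages exchanged with the middle stage. Attiya and Hay [7] prove delay lower bounds for the related parallel packet switch under adversarial traffic.

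When rates are known, a Birkhoff–von Neumann switch [8] serves the flows according to precomputed matchings. The Interleaved Matching Switch [9] emulates this on two meshes and is the design closest to ours. Each flow waits for its own service opportunities, so uniform Poisson traffic again has delay $\Omega(1/\varepsilon)$. Zhang et al. [10] deflect overflow traffic onto the unused opportunities of other flows, and analyze a fluid approximation.

To our knowledge, no earlier algorithm without feedback has mean delay polylogarithmic in $1/\varepsilon$ for general Poisson traffic.

### B. Model and Definitions

The router has $n$ inputs, $n$ outputs and $m$ active middle nodes, indexed by $i$, $k$ and $j$ respectively. A *port* is an input or an output. Each link $ij$ and $jk$ has an unbounded buffer and takes one time unit to transmit a packet. Packets are indivisible, and each one crosses a link $ij$ and then a link $jk$.

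The flows $f=ik$ are independent Poisson processes with rates $\lambda_{ik}$. The traffic has *slack* $\varepsilon\in(0,1/2]$ if all row and column sums of $(\lambda_{ik})$ are at most $(1-\varepsilon)m$. Thus $\varepsilon m$ is the number of spare nodes. The traffic is *uniform* if every rate equals $(1-\varepsilon)m/n$.

The router starts empty. A packet's *delay* runs from its arrival until it reaches its output, and excludes resequencing. The *mean delay* is the limit superior, as $\tau\to\infty$, of the expected total delay of packets arriving in $[0,\tau]$ divided by their expected number. The mean square delay, and both quantities for a single flow, are defined likewise.

An algorithm is *local* if everything that input $i$ does up to time $t$ is determined by its own arrivals up to $t$ and a shared random seed. The seed is independent of the traffic. The algorithm may depend on the rate matrix, use unlimited memory, and hold or reorder packets. The middle nodes may schedule their links in any causal way.

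As in [1], rates are fixed on the timescale of routing. Our traffic assumptions are stronger than the leaky-bucket constraints of [1], since we need Poisson arrivals and a rate matrix distributed in advance.

We write
$$\kappa=\max\{1,n/m\},\qquad L=\ln(2\kappa/\varepsilon).$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### C. Results

- In Sections II to IV we assume $\varepsilon m\ge1$. For every rate matrix with slack $\varepsilon$ we give a local algorithm under which each flow has mean delay $O(\sqrt\kappa\,L^{3/2})$ (Theorem 8). It routes packets on arrival and uses FIFO links.

- In Section V we assume $m\le n\le m/\varepsilon$. We show that under uniform traffic every local algorithm has mean delay $\Omega(\sqrt\kappa\,L^{3/2})$ (Theorem 11). Under both assumptions, the optimal mean delay for the worst rate matrix is therefore
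$$\Theta\Big(\sqrt{n/m}\,\log^{3/2}(1/\varepsilon)\Big).$$

- Under the same assumptions and with $\kappa$ bounded, the algorithm also has the optimal worst-case mean square delay, which is $\varepsilon^{-1/2}$ up to a factor $O(L^2)$.

For example, with $n=m$ and one spare node, the mean delay drops from $\Omega(n)$ under random routing to $O(\log^{3/2}n)$.

## II. Algorithm and Throughput Analysis

Assume $\varepsilon m\ge1$. We add to every flow a Poisson stream of dummy packets of rate $\varepsilon m/(4n)$, and treat them like real packets. We divide time into *frames* of length $1+\varepsilon/4$. Until Section V we measure time in frames, so that frame $u$ is $[u,u+1)$.

The number $A_f(u)$ of packets of flow $f$ in frame $u$ is Poisson with mean $a_f\ge\varepsilon/(4\kappa)$. The row and column sums of $(a_f)$ are at most $M=(1-\varepsilon/2)m$. Hence the matrix $p_f=a_f/M$ is doubly substochastic. By the Birkhoff–von Neumann theorem there is a random partial matching $\Pi$ of inputs to outputs with $\Pr[f\in\Pi]=p_f$.

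Let $b=\lceil\sqrt\varepsilon\,m\rceil$ and $J=m-b$. We call nodes $1,\dots,J$ *ranked* and the others *overflow nodes*. Each flow keeps a pool of tokens at its input and follows three rules.

1. At the start of frame $u$, an independent copy $\Pi_j(u)$ of $\Pi$ is drawn from the seed for each ranked node $j$. Every flow in $\Pi_j(u)$ receives a token labeled $j$.
2. An arriving packet spends the token of smallest label in its flow's pool and is routed through that node. Among equal labels the oldest token goes first.
3. If the pool is empty, the packet is routed through a uniformly random overflow node.

Put $x_j=1-j/M$ for $j\le J$. From $1\le\varepsilon m\le b$ we get
$$b\le2\sqrt\varepsilon\,m,\qquad b^2\ge m,\qquad M-J\ge \frac b2,\qquad x_J\ge\frac b{2m}\ge\frac{\sqrt\varepsilon}2. \tag{1}$$

Let $T_f^j(u)$ indicate that $f\in\Pi_j(u)$, and let $T_f^{\le j}=\sum_{l\le j}T_f^l$. Let $N_f^j(t)$ count the tokens with label at most $j$ in the pool just before frame $t$, with $N_f^0=0$. Then $Z_f^j=N_f^j-N_f^{j-1}$ counts those with label $j$. We have $N_f^j(u+1)=(N_f^j(u)+T_f^{\le j}(u)-A_f(u))^+$. The drift is negative, so this recursion has the stationary solution
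$$N_f^j(t)=\max_{s\le t}\sum_{u=s}^{t-1}\big(T_f^{\le j}(u)-A_f(u)\big). \tag{2}$$
We start the pools in this steady state by drawing a fictitious past from the seed. The routing process is then stationary over all $u\in\mathbb Z$.

**Lemma 1.** *Each flow sends at most a fraction $1/M$ of its packets through any one node. The mean load per frame is at most $1$ on each link of a ranked node, and at most $1-\sqrt\varepsilon/4$ on each link of an overflow node.*

*Proof.* By stationarity, flow $f$ spends tokens of each label at rate $p_f$. Its remaining rate $(M-J)p_f$ is shared by $b$ nodes, and $(M-J)/b=1-\varepsilon m/(2b)\le1-\sqrt\varepsilon/4$. Now sum over the flows at a port. ∎

We remark that throughput can be protected against wrong rates. Let a flow switch permanently to uniform random routing once its packet count after $t$ frames differs from $a_ft$ by more than $K+t^{2/3}$. Under the nominal traffic, the probability of any switch tends to $0$ as $K\to\infty$. Under any other traffic, a flow that never switches has $N_f^J(t)=o(t)$ by (2). Hence every flow asymptotically respects the share $1/M$, and no link is overloaded if the long-run port rates are at most $(1-\varepsilon)m$. We analyze the algorithm without this guard.

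## III. Overview of Delay Analysis

### A. Relationship with Earlier Techniques

Tokens drawn from matchings go back to [8], [9]. In our algorithm, however, tokens wait for packets and packets never wait for tokens. A link then sees a regular schedule with random displacements, a kind of traffic known to cause much less congestion than Poisson traffic [11].

Ameen and Wang [12] also use a hierarchy in which ever fewer packets suffer ever longer delays, for a centrally scheduled crossbar. From [1] we take the idea of bounding the second hop in terms of external arrivals, shifted by their first-hop delays.

### B. Our Approach

*a) Bound the fluctuation on a link.* A link of ranked node $j$ is offered at most one token per frame. It can exceed this schedule only by drawing down its stock of unspent tokens, whose fluctuations are $O(\sqrt\kappa/x_j)$. A queue with slack $\varepsilon$ responds to the worst fluctuation over $\mathrm{poly}(\kappa/\varepsilon)$ frames, which costs a factor $\sqrt L$.

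*b) Average over the nodes.* The average of $1/x_j$ is a harmonic sum, which costs a factor $L$. The overflow nodes have slack of order $\sqrt\varepsilon$ and carry a fraction of order $\sqrt\varepsilon$ of the traffic, so they add little.

*c) Show that both factors are necessary.* The number of packets of a flow in a time window is unpredictable. Since packets are indivisible, this uncertainty must appear on the links, and independent inputs cannot cancel it. Links that almost never idle can absorb it only by keeping a backlog. Each of $\Omega(L)$ timescales forces a separate contribution of $\sqrt{\kappa L}$.

## IV. Upper Bounds on Delay

We use two standard facts.

- *Ville's inequality.* A nonnegative supermartingale that starts at $1$ ever reaches $y$ with probability at most $1/y$.
- *Negative association* [13]. Take finitely many independent random $0/1$ vectors, each with at most one nonzero coordinate. Suppose that nonnegative functions $g_l$ depend on disjoint sets of coordinates and are all nondecreasing or all nonincreasing. Then $E\prod g_l\le\prod Eg_l$.

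Fix a middle node $j$. Its delay scale will be
$$d_j=\begin{cases}\sqrt{\kappa L}/x_j+L,& j\le J,\\ (\sqrt{\kappa L}+L)/\sqrt\varepsilon,& j>J.\end{cases}$$
Note that $1\le L\le d_j\le e^{CL}$. We call a random variable $Y\ge0$ *tame* if $Ee^{\theta Y}\le e^{CL}$ for $\theta=cL/d_j$. A family is tame if the same constants serve all its members. By Markov's inequality, a tame variable has mean $O(d_j)$ and mean square $O(d_j^2)$. Let $\eta=\varepsilon/9$.

**Lemma 2.** *The sum of two tame variables is tame. If $(Y(u))_{u\in\mathbb Z}$ is tame, then so are*

*(a) $\sup_{s\le t}[Y(s)-\eta(t-s)]$ for each $t$, and*

*(b) $Y(U)$ for any random integer $U$ with $E|U|\le e^{CL}$.*

*No independence is required.*

*Proof.* Sums follow from Cauchy–Schwarz. In (a), replacing the supremum of exponentials by a sum loses a factor at most $1+1/(\theta\eta)\le e^{CL}$. For (b), let $\Xi=\sum_u e^{\theta Y(u)}/(1+|u|)^2$, so that $E\Xi\le e^{CL}$. Then $e^{\theta Y(U)/4}\le(1+|U|)^{1/2}\,\Xi^{1/4}$, and Cauchy–Schwarz applies again. ∎

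### A. Token analysis

**Lemma 3.** *For $1\le j\le J$ and integers $z\ge0$,*
$$\Pr[Z_f^j(t)\ge z]\le(1+Mx_j^2/6)^{-z},\qquad \Pr[N_f^j(t)\ge z]\le(1+x_j/2)^{-z}.$$

*Proof.* Write $x=x_j$, $e^\alpha=1+Mx^2/6$ and $e^\beta=1+x/2$. The variables
$$\zeta(u)=\alpha T_f^j(u)+\beta\big(T_f^{\le j}(u)-A_f(u)\big)$$
are independent. Using $j=M(1-x)$ and $1-e^{-\beta}\ge\frac x2(1-\frac x2)$, we get
$$\ln Ee^{\zeta(u)}\le p_f\big[e^\beta(e^\alpha-1)+j(e^\beta-1)-M(1-e^{-\beta})\big]\le p_f\Big[\frac{Mx^2}4-\frac{Mx^2}4\Big]=0.$$
If $s$ attains the maximum in (2), then using the same $s$ for $N_f^{j-1}$ shows that $Z_f^j(t)\le\sum_{u=s}^{t-1}T_f^j(u)$. Hence
$$\alpha Z_f^j(t)+\beta N_f^j(t)\le\sup_{s\le t}\sum_{u=s}^{t-1}\zeta(u).$$
Both bounds follow from Ville's inequality, applied backwards in time. ∎

**Lemma 4.** *Fix a port and sum over its $n$ flows. Let either $R=\sum_fZ_f^j(t)$ and $g=6/(Mx_j^2)$, or $R=\sum_fN_f^j(t)$ and $g=2/x_j$. Then*
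$$\ln Ee^{\theta(R-ER)}\le8ng(1+g)\theta^2\qquad\text{for }|\theta|\le\frac1{4(1+g)}.$$

*Proof.* By Lemma 3, each summand $Y$ is stochastically dominated by a geometric variable $\Gamma\ge0$ of mean $g$. Put $y=g(e^{|\theta|}-1)\le g|\theta|+g\theta^2\le1/2$. Then $Ee^{|\theta|\Gamma}=1/(1-y)\le1+y+2y^2$, and so
$$\ln Ee^{\theta(Y-EY)}\le E[e^{\theta Y}-1-\theta Y]\le E[e^{|\theta|\Gamma}-1-|\theta|\Gamma]\le8g(1+g)\theta^2.$$

It remains to multiply these bounds. For fixed arrivals, $N_f^j$ is nondecreasing in the token indicators of $f$. So is $Z_f^j$, by induction on
$$Z_f^j(u+1)=\Big(Z_f^j(u)+T_f^j(u)-\big(A_f(u)-N_f^{j-1}(u)-T_f^{\le j-1}(u)\big)^+\Big)^+.$$
Each matching gives a token to at most one flow at the port. We may therefore apply negative association given the arrivals, and then use the independence of the arrivals across flows. Formally, we do this for pools started empty at a finite time, which also satisfy Lemma 3, and let that time tend to $-\infty$. ∎

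### B. Link analysis

For a link $e$ of node $j$, let $X_e[s,t]$ count the packets that enter the router in frames $s,\dots,t$ and are routed over $e$.

**Lemma 5.** *The variables $(X_e[s,t]-w)^+$, where $w=t-s+1$, form a tame family.*

*Proof.* Below, symbols without the subscript $f$ denote sums over the flows at the port of $e$.

First let $j$ be ranked. These flows receive at most one token labeled $j$ per frame, so
$$X_e[s,t]-w\le Z^j(s)-Z^j(t+1).$$
The two terms on the right have equal means. By (1) and $\varepsilon m\ge1$, the parameter $g=6/(Mx_j^2)$ is at most $32$. Lemma 4 and Cauchy–Schwarz give
$$\ln Ee^{\theta(X_e[s,t]-w)}\le C\theta^2\kappa/x_j^2\qquad(0\le\theta\le c).$$
For $\theta=cL/d_j$ this is $O(L)$.

Now let $j$ be an overflow node. Let $A$ and $T$ count the packets and tokens that the port receives in the $w$ frames. The number of overflowing packets is
$$G=A-T+N^J(t+1)-N^J(s).$$
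Here $A$ is Poisson and $T$ is a sum of independent Bernoulli variables, both with mean at most $mw$. Apply Hölder's inequality to the four centered terms, and use Lemma 4 with $g=2/x_J\le4m/b$. This yields
$$\ln Ee^{\gamma(G-EG)}\le C\gamma^2\big(mw+nm^2/b^2\big)\qquad(0\le\gamma\le cb/m).$$
Given $G$, the count $X_e[s,t]$ is binomial with success probability $1/b$. Hence $Ee^{\theta X_e[s,t]}\le Ee^{\gamma G}$ for $\gamma=(e^\theta-1)/b$. Since $b^2\ge m$, this $\gamma$ is in range when $\theta$ is below a small constant. Lemma 1 bounds $EG/b$, and with (1) we obtain
$$\ln Ee^{\theta(X_e[s,t]-w)}\le w\big(C\theta^2-\theta\sqrt\varepsilon/4\big)+C\theta^2\kappa/\varepsilon.$$
Take $\theta=cL/d_j\le c\sqrt\varepsilon$ with $c$ small. The first term is nonpositive and the second is $O(L)$. ∎

### C. Input and middle stage analysis

Define
$$F_e(t)=\sup_{s\le t}\big[(X_e[s,t]-(t-s+1))^+-\eta(t-s)\big].$$
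This family is tame by Lemmas 2 and 5. A link transmits $1+\varepsilon/4$ packets per frame, and $1+\eta\le(1-\eta)(1+\varepsilon/4)$. The time needed to transmit $X_e[s,t]$ packets is therefore at most
$$F_e(t)+(1-\eta)(t-s+1). \tag{3}$$
Let $\Delta_{jk}(s)$ be the largest $F_{ij}(s)$ among inputs $i$ that route a packet for output $k$ through $j$ in frame $s$. Set it to $0$ if there is no such input.

**Lemma 6.** *Let a packet of flow $ik$ enter in frame $t$ and be routed through $j$. For every integer $t'\ge t+2+F_{ij}(t)$, its delay is at most*
$$t'-t+3+F_{jk}(t')+\sup_{s\le t'}\big[\Delta_{jk}(s)-\eta(t'-s)\big]. \tag{4}$$

*Proof.* Suppose that the busy period of link $ij$ containing the packet starts in frame $s$. All packets served in it up to ours are counted in $X_{ij}[s,t]$. By (3), our packet reaches $j$ by time $t+2+F_{ij}(t)\le t'$.

Now consider the packets served, up to and including ours, in its busy period at link $jk$. Let $s$ be the earliest frame in which one of them entered the router. By the previous paragraph, that packet reached $j$ by time $s+2+\Delta_{jk}(s)$, so the busy period had begun by then. All these packets are counted in $X_{jk}[s,t']$. By (3), ours leaves by time
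$$s+2+\Delta_{jk}(s)+F_{jk}(t')+(1-\eta)(t'-s+1),$$
which gives (4). Counting fictitious packets from before time $0$ only increases the bound. ∎

### D. Handling dependence

A packet's route is correlated with the queues that it meets. We show that conditioning on the route changes little.

Fix $f=ik$, and let $\mathcal S$ be the set of all packets routed through $j$. A *perturbation* is a set of packets that has, at each port, at most one packet outside $\mathcal S$. We also require that any such extra packet at output $k$ belongs to $f$. If primes denote quantities computed from a perturbation in place of $\mathcal S$, then
$$F'_e(t)\le F_e(t)+1,\qquad \Delta'_{jk}(s)\le\Delta_{jk}(s)+F_{ij}(s)+1. \tag{5}$$
Let $\mathcal P_f$ consist of the packets of $f$ in $\mathcal S$ that enter in frame $0$.

**Lemma 7.** *Suppose that each packet $P$ of $f$ in $\mathcal S$ has a value $V_P\ge0$, computed from $\mathcal S$ by a time-invariant rule. Suppose also that there is a tame family $Y(t)$ such that, in every perturbation, each packet of $f$ from frame $t$ has $V'_P\le Y(t)$. Then for $\theta=cL/d_j$,*
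$$E\sum_{P\in\mathcal P_f}e^{\theta V_P}\le e^{CL}\,E|\mathcal P_f|.$$

*Proof.* Let $j$ be ranked, and let $E^*$ denote expectation given $f\in\Pi_j(0)$. Suppose that the token so issued is spent in frame $W$ by packet $P^*$. Summing over the frame of issue and using stationarity gives
$$EZ_f^j(0)=p_f\,E^*W,\qquad E\sum_{P\in\mathcal P_f}e^{\theta V_P}=p_f\,E^*e^{\theta V_{P^*}}.$$
Here $p_f=E|\mathcal P_f|$, and Lemma 3 gives $E^*W\le6/(a_fx_j^2)\le e^{CL}$.

We realize the conditional law by replacing $\Pi_j(0)$ with an independent matching conditioned to contain $f$. This does not change which packets fail to find a label below $j$. Giving a flow one more token labeled $j$ adds at most one packet to $\mathcal S$. Indeed, the old and new counts of that label differ by one until a packet finds the old count at zero, and they agree afterwards. Removing a token adds no packet.

At most one flow per port gains a token, and at output $k$ only $f$ can gain one. The new set is thus a perturbation, and $V'_{P^*}\le Y(W)$. Lemma 2(b) completes this case.

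Now let $j$ be an overflow node, and let $G_f$ count the overflowing packets of $f$ in frame $0$. Each picks $j$ with probability $1/b$, independently of everything else. Overwriting one pick by $j$ is a perturbation. Hence
$$E\sum_{P\in\mathcal P_f}e^{\theta V_P}\le\frac1bE\big[G_f\,e^{\theta Y(0)}\big]\le\frac1b\sqrt{a_f+a_f^2}\;e^{CL},$$
by Cauchy–Schwarz and $G_f\le A_f(0)$. Finally, $E|\mathcal P_f|=a_fx_J/b$ and $\sqrt{1+1/a_f}\,/x_J\le e^{CL}$. ∎

### E. End-to-end delay

**Theorem 8.** *Let the Poisson traffic have slack $\varepsilon$, with $\varepsilon m\ge1$. Under the local algorithm of Section II, every flow has mean delay $O(\sqrt\kappa\,L^{3/2})$ and mean square delay $O(\kappa L^2/\sqrt\varepsilon)$.*

*Proof.* First apply Lemma 7 with $V_P=F_{ij}(t)$ for a packet from frame $t$, and $Y(t)=F_{ij}(t)+1$. By Lemma 1 we have $\sum_iE|\mathcal P_{ik}|\le1$, so
$$Ee^{\theta\Delta_{jk}(0)}\le1+\sum_iE\sum_{P\in\mathcal P_{ik}}e^{\theta F_{ij}(0)}\le e^{CL}.$$
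Thus the family $\Delta_{jk}(s)$ is tame.

Next let $V_P$ be the infimum of (4) over the permitted $t'$. Put $t'=t+3+\lceil F_{ij}(t)\rceil$. By (5), in every perturbation $V'_P$ is at most
$$Y(t)=t'-t+5+F_{jk}(t')+\sup_{s\le t'}\big[\Delta_{jk}(s)+F_{ij}(s)-\eta(t'-s)\big].$$
This family is tame by Lemma 2, where part (b) is applied to the random shift $t'-t$. By Lemmas 6 and 7, the packets of $f$ routed through $j$ have mean delay $O(d_j)$ and mean square delay $O(d_j^2)$. The same holds for the real packets among them, since being real is an independent mark that the algorithm ignores.

By Lemma 1 it remains to sum over $j$ with weights $1/M$. From (1),
$$\frac1M\sum_{j\le J}\frac1{x_j}=\sum_{j\le J}\frac1{M-j}=O(L),\qquad \frac1M\sum_{j\le J}\frac1{x_j^2}=O(\varepsilon^{-1/2}),\qquad \frac bM=O(\sqrt\varepsilon).$$
Hence $\frac1M\sum_jd_j=O(\sqrt\kappa\,L^{3/2})$ and $\frac1M\sum_jd_j^2=O(\kappa L^2/\sqrt\varepsilon)$. ∎

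## V. Lower Bounds on Delay

### A. Sums of independent integers

The next lemma says that an unpredictable sum of independent integers cannot have both a small positive part and a tiny negative part.

**Lemma 9.** *Let $Y_1,\dots,Y_n$ be independent, integrable and integer-valued, with independent copies $Y_i'$. Let $\phi=\sum_iE|Y_i-Y_i'|$, and let $S$ be $\sum_iY_i$ plus a real constant. For every integer $r\ge1$,*
$$\phi\le r+\frac{1024}r\big(ES^++11^rES^-\big)^2.$$

*Proof.* Give index $i$ the weight $\phi_i=E|Y_i-Y_i'|$. Make each index of weight at least $1/4$ a block by itself. Group the others greedily into blocks of weight between $1/4$ and $1/2$, leaving out total weight less than $1/4$.

For a block $I$, let $Y_I$ be its sum and $\phi_I$ its weight. We claim that $E|Y_I-Y_I'|\ge\phi_I/2$. This is immediate for singletons. Otherwise, integrality gives $\Pr[Y_i\ne Y_i']\le\phi_i$. The events on which exactly one index differs then contribute at least $\phi_I(1-\phi_I)$. It follows that the mean absolute deviation $\delta_I$ of $Y_I$ from its median is at least $\phi_I/4$.

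We now use the convex order [14]. Write $Y\succeq\tilde Y$ if $Eg(Y)\ge Eg(\tilde Y)$ for all convex $g$. This order is preserved by independent sums.

Represent $Y_I$ as a nondecreasing function of a uniform variable, and let $\xi=\pm1$ record whether that variable is above or below $1/2$. Then $E[Y_I\mid\xi]=EY_I+\delta_I\xi$, so $Y_I-EY_I\succeq\delta_I\xi$. In turn, $\delta_I\xi$ dominates every mean-zero variable with values in $[-\delta_I,\delta_I]$. In particular, it dominates $1/16$ times a sum of $\lfloor4\phi_I\rfloor\ge2\phi_I$ independent fair signs. Summing over the blocks,
$$S\succeq ES+\frac1{16}\sum_{l=1}^K\xi_l,\qquad K\ge2\phi-\frac12.$$

If $K<r$ then $\phi\le r$. Otherwise let $w=\lfloor K/r\rfloor\ge K/(2r)$. Keep $r$ groups of $w$ signs, and drop the rest by Jensen's inequality. A group sum is symmetric, with second moment $w$ and fourth moment at most $3w^2$. By the Paley–Zygmund inequality it is at most $-\sqrt w/2$ with probability at least $3/32>1/11$. Considering the event that this happens in every group, we get
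$$ES^-\ge11^{-r}\big(r\sqrt w/32-ES\big).$$
Thus $r\sqrt w\le32(ES^++11^rES^-)$. The lemma follows since $\phi\le rw+1/4$. ∎

### B. A single timescale

We return to the original time unit. Let the traffic be uniform and let $m\le n$. Consider a local algorithm with finite mean delay, and let $D$ be twice that mean.

Let $B(t)$ count the packets in the router. Then $\int_0^\tau EB(t)\,dt\le nmD\tau$ for all large $\tau$. Hence there are arbitrarily large $\tau$ that also satisfy $EB(\tau)\le2nmD$. Fix one that exceeds $2D/\varepsilon$ and twice every window length used below. The $nm$ links $jk$ have expected total idle time at most $\varepsilon nm\tau+EB(\tau)\le2\varepsilon nm\tau$ in $[0,\tau]$. Time spent on dummy packets counts as idle.

Choose $j$, $k$ and $t\in[\tau/2,\tau]$ uniformly, and let $\mathbf E$ denote expectation including this choice. Let $Q(t)$ be the unfinished work at link $jk$, and let $U_h$ be its idle time in $(t-h,t]$. Let $H_i(t)$ count the packets of flow $ik$ that have arrived but not yet reached the middle stage. Then
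$$\mathbf EQ(t)\le2D,\qquad \mathbf E\sum_iH_i(t)\le2mD,\qquad \mathbf EU_h\le4\varepsilon h. \tag{6}$$
Let $\mathcal F_s$ be generated by the seed and all arrivals up to time $s$. For given $j,k,t$, put $q_h=E[Q(t)\mid\mathcal F_{t-h}]$.

**Lemma 10.** *For $2\kappa\le h\le\tau/2$ and every integer $r\ge1$,*
$$c\sqrt{\kappa h}\le\mathbf E\min\{h,\,q_h^2/r\}+r+D+11^r\varepsilon h^{3/2}. \tag{7}$$

*Proof.* Fix $k$ and $t$, and condition on $\mathcal F_{t-h}$. Let $X_{ij}$ count the packets of flow $ik$ that reach node $j$ during $(t-h,t]$. By locality, $X_{1j},\dots,X_{nj}$ are conditionally independent. Resample all arrivals in the window to obtain primed copies, and let
$$\phi_j=\sum_iE\big[\,|X_{ij}-X'_{ij}|\;\big|\;\mathcal F_{t-h}\big].$$

We first bound $\phi_j$ from below. If $A_i$ packets of flow $ik$ arrive in the window, then $\sum_jX_{ij}=H_i(t-h)+A_i-H_i(t)$. Therefore
$$\sum_j|X_{ij}-X'_{ij}|\ge|A_i-A_i'|-H_i(t)-H_i'(t).$$
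The variable $A_i$ is Poisson with mean $(1-\varepsilon)h/\kappa\ge1$, so $E|A_i-A_i'|\ge c\sqrt{h/\kappa}$. Summing over $i$, dividing by $m$ and using (6) gives
$$\mathbf E\phi_j\ge c\sqrt{\kappa h}-4D. \tag{8}$$

For an upper bound, conservation of work at link $jk$ gives
$$S:=Q(t-h)+\sum_iX_{ij}-h=Q(t)-U_h.$$
Thus $\sum_iX_{ij}\le h+Q(t)$, and so $\phi_j\le2h+2q_h$. Also $S^+\le Q(t)$ and $S^-\le U_h$. With $u=E[U_h\mid\mathcal F_{t-h}]$, Lemma 9 gives $\phi_j\le r+Cq_h^2/r+C(11^ru)^2$. Taking the smaller bound and using $\min\{h,y^2\}\le y\sqrt h$, we obtain
$$\phi_j\le2q_h+r+C\min\{h,q_h^2/r\}+C\,11^ru\sqrt h.$$
Now take expectations and apply (6) and (8). ∎

### C. Combining timescales

**Theorem 11.** *Let $m\le n\le m/\varepsilon$. Under uniform Poisson traffic with slack $\varepsilon$, every local algorithm has mean delay $\Omega(\sqrt\kappa\,L^{3/2})$ and mean square delay $\Omega(1/\sqrt\varepsilon)$.*

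*Proof.* Every delay is at least $2$ and $\kappa\le1/\varepsilon$, so we may assume that $\varepsilon$ is below a small absolute constant. Note that $L=\Theta(\log(1/\varepsilon))$.

For the mean, we may assume $D\le\sqrt\kappa\,L^{3/2}$. Take $r=\lfloor\frac18\log_{11}(1/\varepsilon)\rfloor=\Theta(L)$ and $h_\ell=\kappa4^\ell$. Consider the $\Theta(L)$ integers $\ell$ with $\varepsilon^{-1/8}\le4^\ell\le\varepsilon^{-1/4}$. For these,
$$\sqrt{\kappa h_\ell}\ge\kappa\varepsilon^{-1/16},\qquad 11^r\varepsilon h_\ell^{3/2}\le\varepsilon^{1/8}\sqrt{\kappa h_\ell}.$$
Hence the last three terms of (7) total at most half of its left side. Write $y_\ell=\sqrt{rh_\ell}$ and $q^{(\ell)}=q_{h_\ell}$. Multiplying (7) by $r/y_\ell$ gives
$$\mathbf E\min\big\{y_\ell,\,(q^{(\ell)})^2/y_\ell\big\}\ge c\sqrt{\kappa r}. \tag{9}$$

We must show that the same backlog cannot pay for many values of $\ell$. Let $\psi_y(q)=yq/(y+q)$. This function is concave in $q\ge0$, lies between $0$ and $q$, and satisfies
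$$\psi_{2y}(q)-\psi_y(q)=\frac{yq^2}{(2y+q)(y+q)}\ge\frac16\min\{y,\,q^2/y\}.$$
Put $\Psi_\ell=\mathbf E\,\psi_{y_\ell}(q^{(\ell)})$, so that $0\le\Psi_\ell\le2D$ by (6). Now $y_{\ell+1}=2y_\ell$, and $q^{(\ell+1)}$ is a conditional expectation of $q^{(\ell)}$. By Jensen's inequality and (9),
$$\Psi_{\ell+1}\ge\mathbf E\,\psi_{2y_\ell}(q^{(\ell)})\ge\Psi_\ell+c\sqrt{\kappa r}.$$
Summing over $\ell$ gives $D\ge cL\sqrt{\kappa r}$, as required.

For the mean square, let $D_2$ be twice its value, which we may assume is finite. Then $D\le D_2$. If a link holds work $Q$, its packets have remaining delays at least $Q,Q-1,\dots$, and these sum to at least $Q^2/2$. The remaining delay of a packet integrates over time to half its squared delay. Hence $\mathbf Eq_h^2\le\mathbf EQ(t)^2\le2D_2$ for large $\tau$.

Apply (7) with $r=1$ and $h=c'\sqrt\kappa/\varepsilon$, where $c'$ is small enough that the last term is at most half of the left side. For small $\varepsilon$ we have $h\ge2\kappa$. We obtain $D_2\ge c\sqrt{\kappa h}=\Omega(1/\sqrt\varepsilon)$. ∎

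### D. The tradeoff with energy

Let $\Lambda$ be the largest port rate. Stable operation requires $m\ge\Lambda$, and running $m$ nodes gives slack $\varepsilon=(m-\Lambda)/m$. Theorems 8 and 11 together give our main result.

**Theorem 12.** *Let $1/m\le\varepsilon\le1/2$ and $m\le n\le m/\varepsilon$. The smallest mean delay that local algorithms can guarantee for all known Poisson rate matrices with slack $\varepsilon$ is*
$$\Theta\Big(\sqrt{n/m}\,\log^{3/2}(1/\varepsilon)\Big).$$

Suppose that power is proportional to $m$ and that $m\le n=O(m)$. For a target mean delay $D$ above a suitable constant, the necessary and sufficient relative excess over the minimum power is $\exp(-\Theta(D^{2/3}))$, as long as this amounts to at least one node. Random routing needs an excess of $\Omega(1/D)$.

## VI. Conclusion

For known Poisson rates, the $1/\varepsilon$ delay of a nearly saturated Load-Balanced Router comes from random routing and is not forced by the lack of coordination. Ranking the middle nodes confines the slow fluctuations of the traffic to a few of them. In the range of Theorem 12, the resulting $\log^{3/2}(1/\varepsilon)$ law is optimal.

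We have not counted the time needed to restore packet order. Our mean square bound shows that some packets must be slow, and such packets could hold up many others at a resequencer. It remains open whether polylogarithmic mean delay is possible for all rate matrices with in-order delivery.
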